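# Proximity Algorithms for Parameterized Sets: Iteration Counts in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hauser's proximity algorithm for a growing family of convex sets finds a point of norm less than $\epsilon$ in $O(\epsilon^{-2})$ iterations. We ask how far this bound can be improved for nested families in the unit ball of $\mathbf R^n$, with $n$ fixed, when each iterate is the nearest point in the convex hull of the starting point and all contact points found so far.

Up to logarithmic factors, the worst-case number of iterations is $\epsilon^{-1}$ for $n=2,3$ and $\epsilon^{-5/4}$ for $n=4$. The exponent is less than 2 in every dimension, but its distance from 2 is exponentially small in $n$. The lower bounds also hold if only Wolfe's corral is kept, or if the nearest point of the whole set is computed at each iteration.

## Introduction

A number of optimal control problems ask for the first parameter value at which a growing convex set $C(\alpha)$ contains the origin ([B1], [M1]). Hauser [H2, Algorithm 2.55] solves this problem by alternating two operations. The parameter is raised until the set meets the hyperplane through the origin orthogonal to the current iterate. The resulting contact point is then used to shorten the iterate. His termination proof [H2, Theorem 2.57] yields a bound of $O(\epsilon^{-2})$ iterations. It uses only the segment joining the iterate to the new contact point, so it gives no credit for storing points or for working in a space of small dimension.

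We study the version that stores every contact point. Its worst-case exponent is found exactly in dimensions two, three and four, and is shown to be $2-2^{-\Theta(n)}$ in dimension $n$.

The lower bounds we know for related methods address other situations. Those of Canon and Cullum [C1] and Halbey et al. [H1] concern the Frank-Wolfe method, which stores no earlier contact points. The sparsity bound in [J1], and the exponential bounds of [D1] and [D2] for Wolfe's method [W1], require the dimension to grow.

The iteration also occurs in learning theory, as the maximum margin classifier retrained on its own mistakes. Dimension-free bounds for classifiers of this kind are given by Li and Long [L1] and Ho-Nguyen et al. [H3]. Our bounds apply to the version without a bias term, with $\epsilon$ as the margin and a zero score counted as a mistake.

Section 1 contains two geometric lemmas. Section 2 states the main theorem and proves the upper bounds. Section 3 constructs the examples.

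## 1. Preliminaries

We write $\mathrm{co}(X)$ for the convex hull of $X$, $\mathrm{Nr}(C)$ for the point of least norm in a closed convex set $C$, and $\mathbb B$ for the unit ball. A *corral* is an affinely independent set $Q$ with $\mathrm{Nr}(\mathrm{co}(Q))$ in the relative interior of $\mathrm{co}(Q)$. Logarithms are to base 2. Constants implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on the dimension.

The *2-variation* $V(w)$ of a finite sequence of vectors is defined by
$$V(w)^2=\max_{i_1<i_2<\cdots}\ \sum_r\|w_{i_{r+1}}-w_{i_r}\|^2 .$$
It is a seminorm, and a Lipschitz map multiplies it by at most the Lipschitz constant.

Let $k$ be a power of two. The *Morton order* [M2] of $\{0,\dots,k-1\}^r$ lists the $2^r$ subcubes of half the side lexicographically and orders each of them recursively. A later point exceeds an earlier one in at least one coordinate.

**Lemma 1.1.** The Morton list repeated $t$ times has $V^2\lesssim tk^2\log(2k)$ if $r=2$, and $V^2\lesssim tk^4$ if $r=4$.

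**Proof.** Let $v(k)$ be the 2-variation of one list. A subsequence changes subcube fewer than $2^r$ times, so $v(2k)^2\le 2^r(v(k)^2+4rk^2)$, with $v(1)=0$. This proves the case $t=1$. Repetition adds fewer than $t$ joining steps, each of squared length at most $rk^2$. ⊠

A *chain of depth* $h$ is a finite sequence $(p_i,c_i)\in\mathbf R^D\times\mathbf R$ for which there are *slopes* $s_i\in\mathbf R^D$, $\|s_i\|\lesssim1$, with
$$c_k-c_i-\langle s_i,p_k-p_i\rangle\ge h\qquad\forall\,k>i.\tag{1.2}$$
Its *length* is $\sum\|p_{i+1}-p_i\|$. The next proof uses John's theorem [J2]: every convex body in $\mathbf R^D$ has an affine image between $\mathbb B$ and $D\mathbb B$.

**Lemma 1.3.** Let $L\ge\rho$. If a chain of $N$ points has depth $h$, diameter $O(\rho)$ and length $O(L)$, then
$$N\lesssim 1+\rho^{2^{-D}}L^{1-2^{-D}}/h.$$

**Proof.** We may assume that $h=1$, that $N\ge2$ (so $\rho\gtrsim1$), and that the length is at most $L$. The case $D=0$ is immediate, and we use induction on $D$. Summing (1.2) over consecutive indices gives $N\lesssim L$.

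Put $b=2L/N$. Call $i$ *slow* if, for every $t$, the $t$ steps following $i$ have total length at most $bt$. As in the Hardy-Littlewood maximal inequality, the other indices can be covered greedily by disjoint intervals of average step length greater than $b$. Hence at least $N/2$ indices are slow.

We claim that for slow $i$ the polyhedron
$$\Gamma_i=\{s\mid c_k-c_i\ge\langle s,p_k-p_i\rangle\ \ \forall\,k>i\}$$
has diameter $\theta\gtrsim1/b$. It contains $s_i$ in its interior, and we may suppose it bounded. Choose $s^\circ$ and a positive definite $A$ with
$$s^\circ+A\mathbb B\subset\Gamma_i\subset s^\circ+DA\mathbb B .$$
Then $\|A\|\le\theta$. For the proof of the claim, translate $(p_i,c_i)$ to zero and replace $(p,c,s)$ by $(Ap,\ c-\langle s^\circ,p\rangle,\ A^{-1}(s-s^\circ))$. This preserves (1.2).

Now $c_k\ge\|p_k\|$ and $c_k>0$ for $k>i$. By polarity, the convex hull of the points $p_k/c_k$ contains $\mathbb B/D$. Let $J$ index its vertices, so that $\|p_k\|\ge c_k/D$ for $k\in J$. Let $k^\circ\in J$ minimize $c_k$, and put $X=c_{k^\circ}$. Let $l>i$ be the first index with $\|p_l\|\ge X/(2D)$. Then $l\le\min J$.

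For $i\le j<l$, choose $k\in J$ with $\langle s_j,p_k\rangle\ge\|s_j\|c_k/D$. By (1.2),
$$c_k\ge\|s_j\|\,(c_k/D-\|p_j\|)\ge\|s_j\|\,c_k/(2D),$$
so $\|s_j\|\le2D$. Let $\Lambda$ be the transformed length from $i$ to $l$. Then $X\le2D\Lambda$. Summing (1.2) along $i,i+1,\dots,l-1,k^\circ$ gives
$$l-i\le X+2D(2\Lambda+X)\lesssim\Lambda\le\theta b\,(l-i),$$
which proves the claim.

Return to the original coordinates. Every slope at most halfway from $s_i$ to a point of $\Gamma_i$ satisfies (1.2) with $h=1/2$. Each slow $i$ therefore has a segment of such slopes, of length $\gtrsim N/L$, within distance 1 of $s_i$. By averaging, some hyperplane $\{s\mid s^r=a\}$ with $|a|\lesssim1$ meets $\gtrsim N^2/L$ of these segments.

For the corresponding indices, replace $c$ by $c-ap^r$ and delete the coordinate $p^r$. This gives a chain of depth $1/2$ with $D-1$ in place of $D$. Hence $N^2/L\lesssim\rho^{2^{1-D}}L^{1-2^{1-D}}$, as required. ⊠

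## 2. Theory and Algorithm

### 2.1. Problem and Main Result

**Problem 2.1.** Let $C(\alpha)$, $\alpha\ge0$, be compact convex subsets of the unit ball of $\mathbf R^n$ that increase with $\alpha$, vary continuously in the Hausdorff metric, and eventually contain 0. Given $0<\epsilon<1$, find $\alpha^*\le\min\{\alpha\mid0\in C(\alpha)\}$ and $x^*\in C(\alpha^*)$ with $\|x^*\|<\epsilon$. ⊠

**Algorithm 2.2** (Hauser)

Given: $x_0\in C(0)$ and $\epsilon$.

Step 0: Put $i=0$ and $\alpha_0=0$.

Step 1: Stop if $\|x_i\|<\epsilon$.

Step 2: Let $\alpha_{i+1}$ be the least $\alpha\ge\alpha_i$ with $\min_{y\in C(\alpha)}\langle x_i,y\rangle\le0$. Let the *contact point* $y_i$ attain this minimum.

Step 3: Choose a closed convex $C_i\subset C(\alpha_{i+1})$ containing $x_i$ and $y_i$, and put $x_{i+1}=\mathrm{Nr}(C_i)$.

Step 4: Increase $i$ by one and return to Step 1. ⊠

Taking the least $\alpha$ in Step 2 ensures that the optimal parameter is never passed. Arithmetic is exact throughout.

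The *maximal* choice in Step 3 is $C_i=\mathrm{co}\{x_0,y_0,\dots,y_i\}$. The *corral* choice [H2, Subprocedure 2.45] is $C_i=\mathrm{co}(Q_i\cup\{y_i\})$, where $Q_0=\{x_0\}$ and $Q_{i+1}\subset Q_i\cup\{y_i\}$ is the corral whose nearest point is $x_{i+1}$.

Let $T_n(\epsilon)$ be the largest number of iterations with the maximal choice, over all families, starting points and choices of contact points. Put $\ell=\log(2/\epsilon)$.

**Theorem 2.3.** For fixed $n$ and all sufficiently small $\epsilon$:

(a) $\epsilon^{-1}\lesssim T_n(\epsilon)\lesssim\epsilon^{-1}\ell^3$ for $n=2,3$.

(b) $\epsilon^{-5/4}\ell^{-1/2}\lesssim T_4(\epsilon)\lesssim\epsilon^{-5/4}\ell^{O(1)}$.

(c) $T_n(\epsilon)\lesssim\epsilon^{-2/(1+2^{3-n})}\ell^3$ for $n\ge3$, and $T_n(\epsilon)\gtrsim\epsilon^{-(2-2^{-n/10})}$ for all sufficiently large $n$.

The lower bounds are attained by families of polytopes depending on $\epsilon$. They also hold for the corral choice and for $C_i=C(\alpha_{i+1})$.

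### 2.2. Old and New Contact Points

For the rest of this section we use the maximal choice and consider only indices with $\|x_i\|\ge\epsilon$. Following the usual duality between nearest points and maximum margins, put
$$z_i=x_i/\|x_i\|^2,\qquad e_i=\|z_i\|^2\in[1,\epsilon^{-2}],\qquad y_{-1}=x_0 .$$
Optimality of $x_k$ gives $\langle y_j,z_k\rangle\ge1$ for $j<k$. With Carathéodory's theorem it also gives
$$z_i=\sum_{j<i}\lambda_{ij}y_j,\qquad\lambda_{ij}\ge0,\tag{2.4}$$
where at most $n$ coefficients are positive, and $\langle y_j,z_i\rangle=1$ for each of these. Since $\langle y_i,z_i\rangle\le0$,
$$\langle y_i,z_k-z_i\rangle\ge1\qquad\forall\,k>i.\tag{2.5}$$
For $k\ge i$, every term $\lambda_{ij}\langle y_j,z_k-z_i\rangle$ is nonnegative. Expanding $e_k-e_i$ therefore yields
$$0\le\langle z_i,z_k-z_i\rangle\le\tfrac12(e_k-e_i),\qquad\|z_k-z_i\|^2\le e_k-e_i.\tag{2.6}$$
In particular $e_{i+1}\ge e_i+1$, which recovers the bound $\epsilon^{-2}$.

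The *energy* of an interval of indices is the increase of $e_i$ across it. The next lemma shows that a large coefficient in (2.4) can pass to a recent contact point only rarely. Its proof is a volume argument of the kind used for cutting plane methods.

**Lemma 2.7.** An interval $J$ of energy at most $E$, where $E>0$, can be divided into $O(\ell)$ intervals $I$, called *parts*, such that for $i\in I$ and $f\in\mathbf R^n$,
$$\max_{k\in I,\,k\le i}|\langle f,z_i-z_k\rangle|\le2\max_{k\in J,\,k\ge i}|\langle f,z_k-z_i\rangle|+\tfrac\epsilon2\|f\|.\tag{2.8}$$
Moreover, if $\tau=\min I$, then $v_i=\sum_{\tau\le j<i}\lambda_{ij}y_j$ satisfies
$$0\le\langle v_i,z_k-z_i\rangle\le\tfrac12(e_k-e_i)\qquad\forall\,k\ge i,\tag{2.9}$$
$$\langle v_i,z_i-z_\tau\rangle\ge\langle z_i,z_i-z_\tau\rangle\ge\tfrac12(e_i-e_\tau),\tag{2.10}$$
$$\|v_i\|\le\langle v_i,z_i\rangle\le4nE.\tag{2.11}$$

**Proof.** Let $K_i=\mathrm{co}\{z_k\mid k\in J,\ k\ge i\}+\frac\epsilon4\mathbb B$. Having begun a part at $\tau$, begin the next at the first $i$ for which (2.8) would fail. For the offending $f$, let $w$ be the maximum of $|\langle f,\cdot-z_i\rangle|$ on $K_i$. This function exceeds $2w$ at some $z_k\in K_\tau$. The image of $K_i$ under the homothety with center $z_k$ and ratio $1/3$ then lies in $K_\tau\setminus K_i$. Thus $\mathrm{vol}\,K_\tau\ge(1+3^{-n})\,\mathrm{vol}\,K_i$. All these volumes lie between constant multiples of $\epsilon^n$ and $\epsilon^{-n}$, so there are $O(\ell)$ parts.

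The middle expression in (2.9) is a partial sum of the nonnegative terms that make up $\langle z_i,z_k-z_i\rangle$. This proves (2.9). If $j<\tau$ and $\lambda_{ij}>0$, then $\langle y_j,z_i-z_\tau\rangle\le0$, which gives (2.10).

Finally, suppose $\lambda_{ij}\ge4E$ for some $j\ge\tau$. Then $0\le\langle y_j,z_k-z_i\rangle\le1/8$ for $k\in J$, $k\ge i$. By (2.8), $\langle y_j,z_i-z_j\rangle\le3/4$, contrary to (2.5). So the coefficients of $v_i$, whose sum is $\langle v_i,z_i\rangle$, total at most $4nE$. This proves (2.11). ⊠

By (2.6), the iterates move slowly in the direction $z_i$. The recent contact points supply a second slow direction.

**Lemma 2.12.** All but $O(\ell^2)$ indices can be divided into intervals, called *stages*, with the following properties. Each stage has a *size* $\rho$, a power of two in $[1,1/\epsilon]$, and energy at most $3\rho^2$. There are $O(\ell^2)$ stages of each size. For each $i$ in a stage of size $\rho$ there is a two-dimensional subspace $F_i$ with
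$$|\langle f,z_k-z_i\rangle|\le3\|f\|\,(e_k-e_i)/\rho\qquad\forall\,f\in F_i,\ k\ge i.\tag{2.13}$$

**Proof.** For $R=1,2,4,\dots$, cut the range $R^2\le e_i<4R^2$ into $24n$ intervals of energy at most $R^2/(8n)$. Apply Lemma 2.7 to each. In every part, set aside the first index $\tau$ and group the others according to $\rho^2\le e_i-e_\tau<4\rho^2$. These groups are the stages. Note that $\rho\le R\le\|z_i\|$.

Let $\bar v_i=v_i-\mu_iz_i$ be the component of $v_i$ orthogonal to $z_i$. By (2.11), $0\le\mu_i\le1/2$. Hence (2.10) gives $\langle\bar v_i,z_i-z_\tau\rangle\ge(e_i-e_\tau)/4$, and (2.6) gives $\|\bar v_i\|\ge\rho/4$. Also $|\langle\bar v_i,z_k-z_i\rangle|\le(e_k-e_i)/2$ by (2.6) and (2.9). Take $F_i=\mathrm{span}\{z_i,\bar v_i\}$. ⊠

Say that a set $S$ of indices has *depth* $h$ if there are vectors $a_i$, $\|a_i\|\le1$, with $\langle a_i,z_k-z_i\rangle\ge h$ for all $i<k$ in $S$. By (2.5), every set has depth 1 with $a_i=y_i$.

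**Lemma 2.14.** Let $S$ have depth $h\ge1$ and lie in a stage of size $\rho$. Apart from $O(1+\rho/h)$ indices, $S$ is a union of $O(\ell)$ classes (no classes if $n=2$). Each class has a subspace $G$ with orthonormal basis $\xi_0,\dots,\xi_{n-3}$, and a number $0<\phi\le2$, such that for $i$ in the class:

(1) Every $a\in\mathbf R^n$ is the sum of a component in $G$ and a component in $F_i$, each of norm at most $2\|a\|$.

(2) The $G$-component $u_i$ of $a_i$ has $\langle u_i,\xi_0\rangle>0$.

(3) The points $p_i=\phi\,(\langle\xi_r,z_i\rangle)_{r\ge1}$, $\ c_i=\phi\langle\xi_0,z_i\rangle+6e_i/\rho$ form a chain of depth $h/2$ and diameter $O(\rho)$.

**Proof.** By compactness of the set of planes, $O(1)$ subspaces $G$ suffice for (1). Assign one to each $i$. By (2.13),
$$\langle u_i,z_k-z_i\rangle+6(e_k-e_i)/\rho\ge h\qquad\forall\,i<k\text{ in }S.\tag{2.15}$$
If $\|u_i\|\le h/(4\rho)$, this forces $e_k-e_i\ge h\rho/12$. There are only $O(1+\rho/h)$ such indices.

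Fix an orthonormal basis of each $G$. Sort the other indices by $G$, by which coordinate of $u_i$ has largest modulus, by its sign, and by the dyadic interval $[\phi,2\phi)$ containing that modulus. Call the corresponding signed basis vector $\xi_0$. Multiplying (2.15) by $\phi/\langle u_i,\xi_0\rangle\in(1/2,1]$ gives (3). ⊠

**Proof of the upper bounds in Theorem 2.3(a) and (c).** Apply Lemma 2.14 to a whole stage, with $h=1$. If $n=2$, the stage has $O(\rho)$ indices. If $n\ge3$, a class of $N$ indices gives a chain of length $O(\rho\sqrt N)$, by (2.6) and the Cauchy-Schwarz inequality. Lemma 1.3 with $D=n-3$ then gives $N\lesssim\rho^{2/(1+2^{3-n})}$. Sum over classes and stages. ⊠

### 2.3. Dimension Four

For $n=4$ the preceding argument gives the exponent $4/3$. To reach $5/4$ we apply Lemma 2.7 again, this time to intervals of energy about $\rho$. On such an interval, either the chain is short, or the number of iterations is controlled by the depth at which its first point is cut off.

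We will use the following consequence of Lemmas 1.3 and 2.14. Suppose that $S$ lies in a stage of size $\rho$, has depth $h\ge1$, and that the polygonal path through $\{z_i\}_{i\in S}$ has length $O(L)$, with $L\ge\rho$. Then
$$|S|\lesssim\ell\,\bigl(1+\sqrt{\rho L}/h\bigr).\tag{2.16}$$

**Theorem 2.17.** If $n=4$, a stage of size $\rho$ has $\lesssim\rho^{5/4}\ell^{O(1)}$ indices. Consequently the upper bound in Theorem 2.3(b) holds.

**Proof.** *Subdivision.* Let $A\ell\ge2$ bound the number of parts in Lemma 2.7, and put
$$\kappa=(A\ell)^{-2},\qquad E_r=10^{-4}\kappa^{r+1}\rho,\qquad L_0=\ell^3\rho^{3/2}.$$
Cut the stage into $m\lesssim\rho^2/E_0$ intervals of energy at most $E_0$ and pass them to round 0.

Round $r$ applies Lemma 2.7 to each interval it receives. In a part with first index $\tau$, the indices with $e_i-e_\tau\le E_{r+1}$ are passed to round $r+1$ as one interval. The remaining indices form a *piece*. We stop when $E_r<1$, which takes $O(\ell)$ rounds. The intervals left over are singletons.

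Round $r$ produces $m_r\le m(A\ell)^{r+1}$ parts, so
$$m_r\sqrt{E_r}\lesssim\ell^2\rho^{3/2}.\tag{2.18}$$
Consider the path through any increasing sequence of indices that reach round $r$. *Its steps between different parts of round $r$ have total length $O(L_0)$.* Indeed, at most $m$ steps join different initial intervals, and their total length is at most $\sqrt{3m}\,\rho$. At most $m_{r'}$ further steps have endpoints first separated in round $r'$, and each of these has length at most $\sqrt{E_{r'}}$.

The same length estimate applies to the leftover singletons. By (2.16), their number is $\lesssim\rho^{5/4}\ell^{O(1)}$.

*Reduction to a plane.* Apply Lemma 2.14 to the stage with $a_i=y_i$. It suffices to count the indices of one class that lie in the pieces of one round. Write $E=E_r\ge1$, and note that $\epsilon\le1/\rho\le10^{-4}\kappa$.

Let $i$ be such an index. Let $\tau$ be the first index of its part, $J$ the interval from which that part was cut, and $v_i$ the vector of Lemma 2.7 for that part. Let $u_i$ and $g_i$ be the $G$-components of $y_i$ and $v_i$. By (2.11), both components of $v_i$ have norm at most $32E$. For $k\in J$, $k>i$, (2.13) gives
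$$|\langle y_i-u_i,z_k-z_i\rangle|\le0.001,\qquad|\langle v_i-g_i,z_k-z_i\rangle|\le0.01\,\kappa\,(e_k-e_i).$$
By (2.8), the corresponding products with $z_i-z_\tau$ have modulus at most $1$ and $0.03\,\kappa E$. Thus (2.5), (2.9) and (2.10) imply, for such $k$,
$$\langle u_i,z_k-z_i\rangle\ge\tfrac12,\qquad-0.01\,\kappa\,(e_k-e_i)\le\langle g_i,z_k-z_i\rangle\le e_k-e_i,\tag{2.19}$$
$$\langle g_i,z_i-z_\tau\rangle\ge0.4\,\kappa E.\tag{2.20}$$
Since $u_i$ and $\xi_1$ span $G$, we may write $g_i=\beta_iu_i+\psi_i\xi_1$. Put $\pi_k=\langle\xi_1,z_k\rangle$. These numbers differ by at most $\sqrt E$ on $J$.

*Case 1:* $|\psi_i|\ge\kappa\sqrt E/10$. By (2.19), $\psi_i(\pi_k-\pi_i)$ is at most $e_k-e_i$ if $\beta_i\ge0$, and at least $-(e_k-e_i)$ if $\beta_i<0$. So there is a sign $\omega_i$ with
$$\omega_i(\pi_k-\pi_i)\le\frac{10\,(e_k-e_i)}{\kappa\sqrt E}\qquad\forall\,k\in J,\ k>i.$$
Along the indices of one piece having a given sign, the total variation of $\pi$ is therefore at most $20\sqrt E/\kappa+\sqrt E$. By (2.18) and the estimate for steps between parts, all indices of that sign form a chain of length $O(L_0/\kappa)$. By Lemma 1.3, their number is $\lesssim\sqrt{\rho L_0/\kappa}\lesssim\rho^{5/4}\ell^{O(1)}$.

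*Case 2:* $|\psi_i|<\kappa\sqrt E/10$. If $\beta_i\le0$, then (2.19) gives $|\langle g_i,z_k-z_i\rangle|\le\kappa E/10$ for all $k\in J$, $k\ge i$. With (2.8), this contradicts (2.20). Hence $\beta_i>0$.

For the piece containing $i$, let $H$ be the maximum of 1 and of the numbers $\langle y_j,z_j-z_\tau\rangle$ with $j$ in the piece. Then $H\le\sqrt E$ and $\langle u_i,z_i-z_\tau\rangle\le2H$. From (2.20) we obtain $\beta_i\ge\beta:=\kappa E/(10H)$. By (2.19),
$$\psi_i(\pi_k-\pi_i)\le e_k-e_i-\beta/2\qquad\forall\,k\in J,\ k>i.\tag{2.21}$$
If $|\psi_i|\le\beta/(4\sqrt E)$, this gives $e_k-e_i\ge\beta/4$, so the piece has $O(E/\beta)$ such indices.

Sort its other Case 2 indices into $O(\ell)$ groups on which $\psi_i/\psi\in[1,2]$ for a fixed $\psi$. For consecutive members $i<k$ of a group, (2.21) gives
$$\psi\,(\pi_k-\pi_i)\le e_k-e_i-\beta/4.$$
Summing shows that the group has $O(E/\beta)$ members. The piece therefore contains $O(\ell H/\kappa)$ indices of Case 2.

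It remains to sum $H$ over the pieces of the round. Fix a power of two $h\le\sqrt E$ and consider the pieces with $h\le H<2h$. Their indices $\tau$ form a set of depth $h$. To see this, take $a_\tau=y_\tau$ if $H=1$; otherwise take the $y_j$ that defines $H$ and use (2.5). The path through these indices has length $O(L_0)$. By (2.16), these pieces contribute $O(\ell\sqrt{\rho L_0})$ to the sum of $H$. There are $O(\ell)$ values of $h$, and the theorem follows. ⊠

## 3. Examples

### 3.1. Runs and Their Composition

A *run* with $N$ cuts in $\mathbf R^m$ consists of unit *normals* $a_1,\dots,a_N$ and points $\zeta_0=0,\zeta_1,\dots,\zeta_N$ such that:

(R1) $\langle a_k,\zeta_k-\zeta_{k-1}\rangle\ge1$.

(R2) $\langle a_j,\zeta_k-\zeta_j\rangle\ge0$ for $j\le k$.

(R3) There are index sets $A_0=\emptyset$ and $A_k\subset A_{k-1}\cup\{k\}$ for which the $a_j$, $j\in A_k$, are orthonormal, give equality in (R2), and have $\zeta_k$ as a combination with positive coefficients.

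Its *radius* is $\max\|\zeta_k\|$. The *straight run*, given by $a_k=a$ and $\zeta_k=ka$, has radius $N$.

**Lemma 3.1.** Suppose there is a run with $N\ge1$ cuts and radius at most $\rho$ in $\mathbf R^m$. Then there is a family of polytopes in $\mathbf R^{m+1}$ on which Algorithm 2.2 takes at least $N$ iterations whenever $\epsilon\le1/(6m\rho)$. This holds for all three choices of $C_i$ named in Theorem 2.3.

**Proof.** Put $S=2m\rho$ and $\delta_k=\langle a_k,\zeta_k-\zeta_{k-1}\rangle$, and define
$$z_k=(\zeta_k,S),\qquad x_k=\frac{z_k}{\|z_k\|^2},\qquad y_{k-1}=\frac1{\delta_k}\Bigl(a_k,\ -\frac{\langle a_k,\zeta_{k-1}\rangle}S\Bigr).$$
Then $\langle x_0,z_k\rangle=1$ and $\langle y_{j-1},z_k\rangle=\langle a_j,\zeta_k-\zeta_{j-1}\rangle/\delta_j$. The latter is 0 for $k=j-1$, at least 1 for $k\ge j$, and exactly 1 for $j\in A_k$.

Write $\zeta_k=\sum_{j\in A_k}t_ja_j$, with $0<t_j\le\rho$. Then
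$$z_k=\sum_{j\in A_k}t_j\delta_j\,y_{j-1}+\Bigl(S^2+\sum_{j\in A_k}t_j\langle a_j,\zeta_{j-1}\rangle\Bigr)x_0 .$$
All coefficients are positive, and taking the inner product with $z_k$ shows that they sum to $\|z_k\|^2$. Hence $x_k=\mathrm{Nr}(P_k)$, where $P_k=\mathrm{co}\{x_0,y_0,\dots,y_{k-1}\}$. Also, $Q_k=\{x_0\}\cup\{y_{j-1}\mid j\in A_k\}$ is a corral with nearest point $x_k$.

Set $C(k)=P_k$ for $0\le k\le N$, and $C(\alpha)=\mathrm{co}(P_N\cup\{0\})$ for $\alpha\ge N+1$. Interpolate by $C(k+t)=(1-t)C(k)+tC(k+1)$ for $0\le t\le1$.

For $k<N$, the minimum of $\langle x_k,\cdot\rangle$ on $C(k+t)$ is $(1-t)\|x_k\|^2$. So Step 2 gives $\alpha_{k+1}=k+1$, with unique contact point $y_k$. Every $C_k$ between $\mathrm{co}(Q_k\cup\{y_k\})$ and $P_{k+1}$ contains $Q_{k+1}$, and so has nearest point $x_{k+1}$. By induction, all three choices generate these iterates.

Finally, scale by $1/2$. The family then lies in the unit ball, and $x_0,\dots,x_N$ have norm at least $1/(6m\rho)$. ⊠

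Straight runs prove the lower bound in Theorem 2.3(a). Longer runs come from repeating a short run in many positions, each chosen so that all earlier cuts are satisfied.

**Lemma 3.2.** Let $(a_j,\zeta_j)$ be a run in $\mathbf R^m$ with $N\ge1$ cuts and radius at most $\rho$. Let $w_1,\dots,w_M$, $M\ge2$, be unit vectors in $\mathbf R^{m+1}$ with $V(w)\le1/2$. Let $U_i:\mathbf R^m\to w_i^\perp$ be linear isometries such that
$$\langle U_ia_j,w_k\rangle\ge2\rho/M\qquad\forall\,j,\ \forall\,k>i.\tag{3.3}$$
Then there is a run in $\mathbf R^{m+1}$ with $M(N+1)$ cuts and radius at most $4M$, whose normals are the $w_i$ and the $U_ia_j$.

**Proof.** Let $V_i=V(w_1,\dots,w_i)^2$ and $r_i=(M+i)/(1-V_i)\in[M,3M]$. Block $i$ of the new run has normal $w_i$ with point $r_iw_i$, followed by the normals $U_ia_j$ with points $r_iw_i+U_i\zeta_j$. Condition (R3) is clear, as are (R1) for the first cut and both (R1) and (R2) within a block.

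Let $i<k$ and $d=\|w_k-w_i\|\le1/2$. Since $U_ia_j\perp w_i$, (3.3) gives $\rho\le Md/2$. This proves the radius bound. It also shows that, for $\|\zeta\|\le\rho$, both $|\langle w_i,U_k\zeta\rangle|$ and $|\langle w_k,U_i\zeta\rangle|$ are at most $\rho d\le Md^2/2$.

Since $V_k\ge V_i+d^2$, we have $r_k(1-d^2)\ge r_i+1$. Using $\langle w_i,w_k\rangle=1-d^2/2$, we obtain
$$\langle w_k,\ r_iw_i+U_i\zeta\rangle\le r_i\le r_k-1,$$
$$\langle w_i,\ r_kw_k+U_k\zeta\rangle\ge r_k(1-d^2)\ge r_i,$$
$$\langle U_ia_j,\ r_kw_k+U_k\zeta\rangle\ge2\rho-\rho\ge\langle a_j,\zeta_j\rangle.$$
The first line gives (R1) at the start of each later block. The other two give (R2) across blocks. ⊠

### 3.2. An Example in Dimension Four

**Proof of the lower bound in Theorem 2.3(b).** Let $k$ be a large power of two. For $b=0,\dots,k^2-1$ in turn, let $(x,y)$ run through $\{0,\dots,k-1\}^2$ in Morton order, and put
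$$p=k(x-y),\qquad c=(x-y)^2+x+y+2kb,\qquad s=2(x-y)/k.$$
This gives $M=k^4$ points. If a later triple differs from $(x,y,b)$ by $(X,Y,Z)$, the left side of (1.2) is
$$(X-Y)^2+X+Y+2kZ\ \ge\ 2\max(X,Y)+2kZ\ \ge\ 2.$$
So the points form a chain. The pair $(p,\,c-2kb)$ is an $O(k)$-Lipschitz function of $(x,y)$, and the term $2kb$ is monotone. By Lemma 1.1, the chain has 2-variation $V\lesssim k^3\sqrt{\log k}$.

Put $\eta=1/(2V)$, $g_i=\eta\,(p_i-p_1,\ c_i-c_1)$ and $w_i=(g_i,1)/\|(g_i,1)\|$. Normalization is 1-Lipschitz outside the unit ball, so $V(w)\le1/2$.

Let $u_i=(-s_i,1)$, and let $t_i$ be the unit vector in the direction $(u_i,-\langle u_i,g_i\rangle)$. Then $t_i\perp w_i$. Since $|s_i|\le2$ and $\|g_i\|\le1/2$, the chain inequality gives $\langle t_i,w_l\rangle\ge\eta/3$ for $l>i$.

Apply Lemma 3.2 to a straight run in $\mathbf R^2$ with $\lfloor\eta M/6\rfloor$ cuts, letting $U_i$ send its normal to $t_i$. The result is a run in $\mathbf R^3$ of radius at most $4k^4$ with $\gtrsim k^5/\sqrt{\log k}$ cuts. Now use Lemma 3.1, with the largest $k$ for which $72k^4\le1/\epsilon$. ⊠

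### 3.3. Examples in Higher Dimensions

We now iterate Lemma 3.2. Successive compositions reuse most of their coordinates at different scales, so that each costs only nine dimensions.

**Proof of the lower bound in Theorem 2.3(c).** Let $q=\lfloor(n-2)/9\rfloor$ be large and put $K_0=\lceil2\log q\rceil$. Let $B$ be a power of two, large in terms of $n$. Implied constants will not depend on $B$. Define
$$B_k=B^{2^k},\qquad M_K=B_K^4\,B^{-(6q+4-2K)}\qquad(K_0\le K\le q).$$
Each $M_K$ is an integer greater than 1.

We construct, by induction on $K$, a run of radius at most $4M_K$ with at least $M_{K_0}\cdots M_K$ cuts. It lies in an orthogonal sum $W\oplus Y_1\oplus\dots\oplus Y_K$, where $\dim W=5K+1$ and $Y_k=\mathbf R^4$. For some unit vector $\nu\in W$, every normal $a$ satisfies
$$\langle a,\nu\rangle\gtrsim1,\qquad\|a^{(k)}\|\lesssim\frac1{B\,B_{k-1}},\tag{3.4}$$
where $a^{(k)}$ is the component in $Y_k$. For $K=K_0$, take the straight run with $M_{K_0}$ cuts along $\nu$.

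Given the run for $K-1$, absorb $Y_1$ into $W$, renumber each $Y_{k+1}$ as $Y_k$, and append two new summands $Y_{K-1}$ and $Y_K$. The run now lies in a space $Z$ of dimension $9K$, and its normals satisfy
$$\langle a,\nu\rangle\gtrsim1,\qquad\|a^{(k)}\|\lesssim\frac1{B\,B_k}.\tag{3.5}$$

*The vectors $w_i$.* Consider the tuples $(d_1,\dots,d_K)$ with $d_k\in\{0,\dots,B_{k-1}/B-1\}^4\subset Y_k$. Order them lexicographically, with $d_K$ most significant and each $d_k$ in Morton order. There are $B_K^4B^{-4K-4}\ge M_K$ tuples, and we keep the first $M_K$. With $\eta=1/(BB_K^2)$, associate to the $i$th tuple
$$g_i=\eta\sum_k\bigl(\|d_k\|^2\nu+B_kd_k\bigr),\qquad s_i=\sum_k\frac{2d_k}{B_k},\qquad w_i=\frac{(g_i,1)}{\|(g_i,1)\|}.$$
Both $g_i$ and $s_i$ have norm $O(1/B)$, and their components in $Y_k$ are $O(1/(BB_{k-1}))$.

By Lemma 1.1,
$$V(d_k)^2\lesssim\prod_{j=k}^KB_{j-1}^4=B_K^4/B_k^2 .$$
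The $k$th term of $g_i$ is an $O(\eta B_k)$-Lipschitz function of $d_k$. Hence $V(w)\le V(g)\lesssim1/B$.

*The isometries.* Define $\Phi_i:Z\to w_i^\perp$ by
$$\Phi_i a=(\tilde a,\,-\langle\tilde a,g_i\rangle),\qquad\tilde a=a-\langle a,\nu\rangle s_i .$$
This map differs by $O(1/B)$ from the inclusion of $Z$ in $Z\oplus\mathbf R$. Take an orthonormal basis of $Z$ in the order $W,Y_1,\dots,Y_K$. The Gram-Schmidt process gives $\Phi_i=U_iR_i$, where $U_i$ is an isometry onto $w_i^\perp$ and $R_i=I+O(1/B)$ is upper triangular.

Let $a$ be a normal of the given run and put $a'=R_i^{-1}a$. By triangularity, $a'^{(k)}$ depends only on the $a^{(j)}$ with $j\ge k$. Hence $a'$ also satisfies (3.5). If the $l$th tuple differs from the $i$th by $(\Delta_1,\dots,\Delta_K)\ne0$, then
$$\langle U_ia,(g_l,1)\rangle=\eta\sum_k\Bigl(\langle a',\nu\rangle\|\Delta_k\|^2+B_k\langle a'^{(k)},\Delta_k\rangle\Bigr)\gtrsim\eta .$$
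Here the second term in each summand is $O(\|\Delta_k\|/B)$, and $\|\Delta_k\|\le\|\Delta_k\|^2$ because $\Delta_k$ is an integer vector.

Since $M_{K-1}/M_K=\eta/B$, condition (3.3) holds with $\rho=4M_{K-1}$ and $M=M_K$. Lemma 3.2 gives the next run. Add the last coordinate to $W$ and replace $\nu$ by $(\nu,1)/\sqrt2$. The bounds on $g_i$, $s_i$ and $a'$ show that the new normals $w_i$ and $\Phi_ia'$ satisfy (3.4). This completes the induction.

For $K=q$ we have a run in dimension $9q+1\le n-1$, of radius at most $4B^{2^{q+2}}$, with at least $B^{2^{q+3}-18q^2}$ cuts. Taking the largest $B$ allowed by Lemma 3.1 gives
$$T_n(\epsilon)\gtrsim\epsilon^{-(2-5q^22^{-q})}.$$
For large $n$, $5q^22^{-q}\le2^{-n/10}$. ⊠

### 3.4. Conclusion

When every contact point is stored, the $O(\epsilon^{-2})$ bound for Hauser's algorithm improves by a power of $\epsilon$ in each fixed dimension. The exact exponents in dimensions two, three and four are $1$, $1$ and $5/4$, and no exponent below 2 serves for all dimensions. On our examples, neither additional storage nor an exact nearest point computation saves an iteration over the corral choice.

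We have not determined the exact exponent for $n\ge5$. The examples also use general nested families, so faster rates remain possible for special ones, such as the dilates of a fixed set.
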